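\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,microtype}
\usepackage{mathtools,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\pup}{p_{\mathrm{up}}}
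\newcommand{\pdown}{p_{\mathrm{down}}}
\newcommand{\Car}{\mathsf{Car}}
\newcommand{\coef}{\mathsf{coef}}
\DeclareMathOperator{\vol}{vol}

\title{The Optimal Sandwiching Degree of Concepts\\ with Low Intrinsic Dimension and Smooth Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sandwiching polynomials bound a function from both sides at every point and are close to each other on average. Klivans, Stavropoulos and Vasilyan constructed them for every concept with intrinsic dimension $k$ and $\sigma$-smooth boundary, under any $\gamma$-strictly subexponential distribution. For $L_1$ error $\eps$, their degree is $\widetilde O(k^{3/2}\sigma/\eps^2)^{1+1/\gamma}$. We show that the optimal degree is $\Theta((k\sigma/\eps)^{1+1/\gamma})$, and we determine it up to constant factors for every $L_s$ norm, including the dependence on $s$. For the standard Gaussian, the bound improves from $\widetilde O(k^3\sigma^2/\eps^4)$ to the tight $\Theta(k^2\sigma^2/\eps^2)$.

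We also remove the assumption of strictly subexponential tails. For arbitrary bounds on the moments, the optimal degree is characterized by the partial sums of the Carleman series. For isotropic log-concave distributions it is $\exp(\widetilde\Theta(\sqrt k)\,\sigma/\eps)$. The upper bounds pass through band-limited sandwiching functions, and the hard concepts come from quadrature formulas.
\end{abstract}

\section{Introduction}

Many learning algorithms with strong reliability guarantees rest on one structural property: the target $f$ lies between two low-degree polynomials,
\[
\pdown(\x)\le f(\x)\le\pup(\x)\qquad\text{for every }\x,
\]
whose difference is small under a reference distribution $\D$. The degree of these \emph{sandwiching polynomials} appears in the exponent of the running time for testable learning \cite{RV23,GKK23}, learning with distribution shift \cite{KSV24,CKK24,GSSV24} and learning from heavily contaminated data \cite{KSTV25}.

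Klivans, Stavropoulos and Vasilyan \cite{KSV26} found a geometric criterion for this property. Suppose that $f$ depends on $k$ directions, that the points within distance $\rho$ of its decision boundary have mass at most $\sigma\rho$, and that the one-dimensional marginals of $\D$ have tails $\exp(-\Omega(r^{1+\gamma}))$ with $\gamma>0$. Their main theorem gives sandwiching polynomials with $L_s$ error $\eps$ and degree
\begin{equation}\label{eq:ksv}
\widetilde O\bigl(s\,k^{3/2}\sigma\,(2/\eps)^{s+1}\bigr)^{1+1/\gamma}.
\end{equation}
This raises two questions. What is the right degree under these hypotheses? And what happens for heavier tails, such as those of log-concave distributions, where \eqref{eq:ksv} gives nothing? We answer both.

\subsection{Our Results}

\begin{definition}[Sandwiching Degree \cite{KSV26}]
Polynomials $\pdown,\pup$ form an $(\eps,s)$-sandwich of $f:\R^d\to\{\pm1\}$ under $\D$ if $\pdown\le f\le\pup$ on all of $\R^d$ and $\E_{\D}[(\pup-\pdown)^s]\le\eps^s$. The $(\eps,s)$-sandwiching degree of $f$ is the least $\ell$ for which there is such a pair of degree at most $\ell$.
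\end{definition}

Throughout, $k\ge1$, $\sigma\ge1$, $\eps\in(0,1)$ and $s\ge1$. An \emph{instance} is a pair $(f,\D)$ in which $f$ has intrinsic dimension $k$ and $\sigma$-smooth boundary under $\D$ (see Section~\ref{sec:prelim}). Our bounds are expressed through
\[
\Lambda:=k\,\sigma\,(2/\eps)^s .
\]

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $\gamma>0$. Every instance whose distribution is $\gamma$-strictly subexponential has $(\eps,s)$-sandwiching degree
\[
O\bigl(s^{1/\gamma}\Lambda^{1+1/\gamma}\bigr),
\]
where the constant depends only on the tail parameters $\alpha,\beta,\gamma$. Conversely, for some $\alpha,\beta$ depending only on $\gamma$ and for all $k,\sigma,\eps,s$, there is such an instance of degree $\Omega_\gamma(s^{1/\gamma}\Lambda^{1+1/\gamma})$. For $\gamma=1$ and $k\ge2$, the lower bound holds under the standard Gaussian.
\end{theorem}

The upper bound improves on \eqref{eq:ksv} by a factor $s(\sqrt k/\eps)^{1+1/\gamma}$ and has no logarithmic factors. The lower bound matches it in $k,\sigma,\eps$ and $s$ simultaneously.

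Apart from the Gaussian lower bound, Theorem~\ref{thm:main} is a special case of a result for arbitrary tails. A \emph{profile} is a sequence of reals $1\le M_1\le M_2\le\cdots$. We say that $\D$ \emph{has profile} $M$ if $\E_\D|\w\cdot\x|^j\le M_j^j$ for all unit vectors $\w$ and all $j\ge1$. The \emph{Carleman sums} of $M$ are
\[
\Car_M(t):=\sum_{1\le j\le t}\frac1{M_j}.
\]

\begin{theorem}[Arbitrary Tails]\label{thm:tails}
There is a universal constant $C$ such that the following holds for every profile $M$, all $k,\sigma,\eps,s$ and every integer $\ell\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $\Car_M(s\ell)\ge Cs\Lambda$, then every instance with profile $M$ has $(\eps,s)$-sandwiching degree at most $\ell$.
\item If $\Car_M(s\ell)\le s\Lambda/C$ and $M_1\ge C$, then some instance with profile $M$ has $(\eps,s)$-sandwiching degree greater than $\ell$.
\end{enumerate}
\end{theorem}

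No regularity of $M$ is needed, and the condition $M_1\ge C$ only fixes the scale. In particular, such a profile yields a finite degree bound for all $k,\sigma,\eps,s$ if and only if it satisfies Carleman's condition $\sum_j1/M_j=\infty$. For subexponential tails the degree is $\exp(\Theta(s\Lambda))$. Log-concavity saves nearly a factor $\sqrt k$ in this exponent.

\begin{theorem}[Log-Concave Distributions]\label{thm:lc}
Every instance whose distribution is isotropic and log-concave has $(\eps,s)$-sandwiching degree at most
\[
\exp\Bigl(O\bigl(s\sqrt k\,\log^2(2k)\,\sigma\,(2/\eps)^s\bigr)\Bigr).
\]
If $k\ge2$ and $\Lambda$ exceeds a universal constant, then some such instance has degree at least $\exp(\Omega(s\sqrt k\,\sigma(2/\eps)^s))$.
\end{theorem}

We do not know whether the factor $\log^2(2k)$ can be removed entirely. Table~\ref{tab} summarizes the results for $s=1$.

\begin{table}[ht]
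\centering
\begin{tabular}{lcc}
\toprule
\textbf{Distribution} & \textbf{This Work} & \textbf{Prior Work} \cite{KSV26}\\
\midrule
Standard Gaussian & $\Theta(k^2\sigma^2/\eps^2)$ & $\widetilde O(k^3\sigma^2/\eps^4)$\\[3pt]
$\gamma$-strictly subexponential & $\Theta((k\sigma/\eps)^{1+1/\gamma})$ & $\widetilde O(k^{3/2}\sigma/\eps^2)^{1+1/\gamma}$\\[3pt]
Isotropic log-concave & $\exp(\widetilde\Theta(\sqrt k)\,\sigma/\eps)$ & not covered\\[3pt]
Subexponential & $\exp(\Theta(k\sigma/\eps))$ & not covered\\
\bottomrule
\end{tabular}
\caption{Worst-case $(\eps,1)$-sandwiching degree of concepts with intrinsic dimension $k\ge2$ and $\sigma$-smooth boundary.}\label{tab}
\end{table}

\subsection{Our Techniques}

\paragraph{Sandwiching by Band-Limited Functions}
We first find $G$ and $V$ with $|f-G|\le V$ whose Fourier transforms are supported in a ball of radius $T=O(\Lambda)$. Both are convolutions of explicit functions of the signed distance to the boundary. These functions are chosen so that convolution causes a small error \emph{relative} to $V$, which itself decays away from the boundary. We keep the relative error at $O(1/s)$, so that it costs only a constant factor in the $s$-th power.

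\paragraph{From Band-Limited Functions to Polynomials}
A single Taylor expansion is not enough for subexponential tails. We instead cover the segment from $\x$ to the origin in many short steps, and expand to order $2j$ in step $j$. That step can cover a fraction of the segment roughly equal to $1/(TM_{2sj})$. We reach the origin when these fractions add up to one, which is how the Carleman sum arises.

\paragraph{Lower Bounds by Quadrature}
For suitable radial distributions we prove a converse. On a ball of radius $R$, a polynomial of degree $\ell$ with bounded $L_s$ norm is close to one of degree $n=O(RT)$, where $T$ is roughly $\Car_M(s\ell)/s$. There is a quadrature formula of degree $n$ on the ball with at most $\binom{n+k}{k}$ nodes. A volume count shows that a concept whose boundary is the set of nodes is $\sigma$-smooth. Every sandwich has gap at least $2$ at the nodes, and hence nearly $2$ on average over the ball.

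\paragraph{Comparison to \cite{KSV26}}
We keep their plan of sandwiching first by regular functions and then by polynomials. They approximate a Lipschitz function to uniform accuracy $\eps$, which costs a factor $1/\eps$ that relative errors avoid. They also truncate at a single radius, which requires $\gamma>0$. Their remaining factor $\sqrt k$ comes from bounding $\|\x\|_2$ coordinate by coordinate, where we use a net.

\subsection{Related Work}

\paragraph{Sandwiching Degree}
Boundary smoothness was introduced in \cite{CKK24}. To our knowledge, \eqref{eq:ksv} was the best general bound in terms of it, and it is the bound used in the recent work \cite{DIKM26}. Particular classes admit better bounds. Notably, Diakonikolas and Kane \cite{DK26} obtain Gaussian $L_1$-sandwiching degree $\widetilde O(q^2/\eps^2)$ for degree-$q$ polynomial threshold functions in any dimension. Theorem~\ref{thm:main} shows that boundary smoothness alone cannot give a dimension-free bound. Under log-concave distributions, sandwiching polynomials for functions of halfspaces go back to \cite{KM13}.

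\paragraph{Band-Limited Approximation}
Colzani, Gigante and Travaglini \cite{CGT11} sandwich the indicator of an arbitrary set between band-limited functions whose gap decays with the distance to the boundary. Lemma~\ref{lem:band} is a version of their theorem with the dependence on $k$ and $s$ that we need. Convolving with a squared Fourier transform and then applying Taylor's theorem is the FT-mollification method, see \cite{DKN10}, where the Euclidean case of Lemma~\ref{lem:kernel} essentially appears.

\paragraph{Carleman's Condition}
Truncated Carleman sums control the distance between distributions with common moments \cite{KR96}, a fact brought to learning theory in \cite{KM13,GKK23}. Koehler and Wu \cite{KW25} give rates for $L_2$ polynomial approximation under Carleman's condition, by complex analysis. Our stepwise Taylor expansion follows the idea of Bang's real-variable proof of the Denjoy--Carleman theorem \cite{Bang53}. The Poisson integral and the weight in our lower bound are classical tools in weighted approximation \cite{Koosis}, and the quadrature formula is Tchakaloff's \cite{Tch57}.

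\section{Preliminaries}\label{sec:prelim}

We write $\|g\|_{\D,s}=(\E_\D|g|^s)^{1/s}$, and $\|p\|_\coef$ for the sum of the absolute values of the coefficients of a polynomial $p$. The closed Euclidean ball of radius $R$ about the origin is $B_R$. Logarithms are natural, and $\log^+=\max\{\log,0\}$. We set
\[
\eta:=(\eps/2)^s<1/2,\qquad\text{so that}\qquad\Lambda=k\sigma/\eta>2k .
\]

A concept is a Borel function $f:\R^d\to\{\pm1\}$. It has \emph{intrinsic dimension} $k$ if $f(\x)=F(\mW\x)$ for some $F$ and some $\mW\in\R^{k\times d}$ with orthonormal rows. A distribution is \emph{$\gamma$-strictly subexponential} with parameters $\alpha,\beta>0$ if $\pr[|\w\cdot\x|\ge r]\le\alpha\exp(-\beta r^{1+\gamma})$ for all unit $\w$ and $r\ge0$.

Constant concepts have degree $0$, and we ignore them. Otherwise let
\[
\delta_f(\x)=\inf\{\|\z\|_2:f(\x+\z)\ne f(\x)\}.
\]
This is the distance from $\x$ to the topological boundary $\partial f$ of $f^{-1}(1)$, so it is $1$-Lipschitz. A segment whose endpoints have different labels meets $\partial f$.

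\begin{definition}[Smooth Boundary \cite{CKK24}]
The concept $f$ has $\sigma$-smooth boundary under $\D$ if $\pr_\D[\delta_f(\x)\le\rho]\le\sigma\rho$ for all $\rho\ge0$.
\end{definition}

The definition in \cite{KSV26} uses the event that $f$ is nonconstant on $\x+B_\rho$. That event lies between $\{\delta_f<\rho\}$ and $\{\delta_f\le\rho\}$, so the two definitions are equivalent.

For a norm $N$ on $\R^k$, let $N^*(\x)=\max_{N(\w)\le1}\w\cdot\x$ be the dual norm, and put
\[
\kappa_N:=\sqrt k\;\E[N(\vxi)],\qquad\vxi\text{ a standard Gaussian in }\R^k.
\]
The Euclidean norm has $\kappa_N\le k$. Every norm $N\ge\|\cdot\|_2$ has $\kappa_N\ge\E\|\vxi\|_1\ge k/2$. Other norms are needed only for Theorem~\ref{thm:lc}.

A bounded continuous $g:\R^k\to\R$ is \emph{$T$-band-limited} if its distributional Fourier transform (with characters $e^{i\w\cdot\x}$) is supported in $\{N\le T\}$. We use two classical inequalities.

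\begin{fact}[Bernstein, see {\cite[Chapter 11]{Boas}}]\label{fact:bern}
A $T$-band-limited function $g$ is smooth. Its derivative along a vector $\x$ is $T$-band-limited and is bounded by $TN^*(\x)\|g\|_\infty$.
\end{fact}

\begin{fact}[Carleman, see \cite{HLP}]\label{fact:carl}
If $a_1,\dots,a_n>0$, then $\sum_{j\le n}(a_1\cdots a_j)^{1/j}\le e\sum_{j\le n}a_j$.
\end{fact}

\section{Main Result: The Upper Bound}\label{sec:upper}

All our upper bounds follow from one theorem, under the following assumption.

\begin{assumption}\label{ass}
The concept $f(\x)=F(\mW\x)$ has intrinsic dimension $k$ and $\sigma$-smooth boundary under $\D$. Moreover, $N\ge\|\cdot\|_2$ is a norm on $\R^k$ and $M$ is a profile such that
\[
\|\w\cdot\mW\x\|_{\D,j}\le M_j\,N(\w)\qquad\text{for all }\w\in\R^k\text{ and all integers }j\ge1.
\]
\end{assumption}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, under Assumption~\ref{ass}, if
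\[
\Car_M(s\ell)\ge Cs\,\kappa_N\,\sigma\,(2/\eps)^s,
\]
then $f$ has an $(\eps,s)$-sandwich of degree at most $\ell$ with $\|\pup\|_\coef,\|\pdown\|_\coef\le58(ed)^\ell$.
\end{theorem}

Taking $N=\|\cdot\|_2$ gives Theorem~\ref{thm:tails}(a). In Sections~\ref{sec:band} and~\ref{sec:poly} we work under Assumption~\ref{ass} with $d=k$ and $\mW$ the identity.

\subsection{Sandwiching by Band-Limited Functions}\label{sec:band}

\begin{lemma}\label{lem:kernel}
For every $r>0$ there is an even probability density $K$ on $\R^k$ such that $\E_{\z\sim K}\|\z\|_2^2\le r^2$ and $\widehat K$ is supported in $\{N\le10\kappa_N/r\}$.
\end{lemma}

\begin{proof}
Let $a=\E[N(\vxi)]$, let $\varphi$ be the density of $\vxi/(2a)$, and put
\[
b(\w)=\sqrt{\varphi(\w)}\,\max\{1-N(\w),0\}.
\]
This function is even, Lipschitz and supported in $\{N\le1\}$. By Jensen's inequality, $\|b\|_{L_2}\ge\E[1-N(\vxi)/(2a)]=1/2$.

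If $N^*(\x)\le1$, then $\sqrt{2/\pi}\,\|\x\|_2=\E|\vxi\cdot\x|\le a$. Hence $N$ is $a\sqrt{\pi/2}$-Lipschitz. Also $\nabla\sqrt\varphi=-2a^2\w\sqrt\varphi$ has $L_2$ norm $a\sqrt k$. Therefore $\|\nabla b\|_{L_2}\le a\sqrt k+a\sqrt{\pi/2}\le\frac52\kappa_N$.

The density $|\widehat b|^2/\|\widehat b\|_{L_2}^2$ has Fourier transform proportional to $b*b$, which is supported in $\{N\le2\}$. By Plancherel's theorem, its second moment is $\|\nabla b\|_{L_2}^2/\|b\|_{L_2}^2\le(5\kappa_N)^2$. Dilating it by the factor $r/(5\kappa_N)$ gives $K$.
\end{proof}

In the next lemma it matters that the constant $e^{10}$ does not depend on $s$.

\begin{lemma}\label{lem:band}
Let $r>0$ and $T=10\kappa_N/r$. There are $T$-band-limited functions $G,V$ with $\|G\|_\infty\le1$ and $\|V\|_\infty\le28$ such that
\[
|f-G|\le V\quad\text{on }\R^k,\qquad\E_\D[V^s]\le e^{10}\sigma r .
\]
\end{lemma}

\begin{proof}
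Let $K$ be given by Lemma~\ref{lem:kernel}, and define
\[
v=\Bigl(1+\frac{\delta_f}{sr}\Bigr)^{-2},\qquad u=(1-v)f,\qquad G=u*K,\qquad V=\Bigl(1+\frac6s\Bigr)\Bigl(1+\frac1s\Bigr)^2(v*K).
\]
Then $G$ and $V$ are $T$-band-limited and satisfy the stated uniform bounds.

Fix $\x,\z$ and let $\zeta=\|\z\|_2/(sr)$. Since $\delta_f$ is $1$-Lipschitz,
\begin{equation}\label{eq:v}
(1+\zeta)^{-2}v(\x)\le v(\x+\z)\le(1+\zeta)^2v(\x).
\end{equation}
We claim that also
\begin{equation}\label{eq:u}
|u(\x+\z)-u(\x)|\le2\bigl((1+\zeta)^2-1\bigr)v(\x).
\end{equation}
If $f(\x+\z)=f(\x)$, the left side is $|v(\x+\z)-v(\x)|$, and \eqref{eq:v} applies. Otherwise both points are within distance $\|\z\|_2$ of $\partial f$, so $v\ge(1+\zeta)^{-2}$ at both. The left side is then at most $2(1-(1+\zeta)^{-2})=2((1+\zeta)^2-1)(1+\zeta)^{-2}$, and \eqref{eq:u} follows.

Now let $\z\sim K$, so that $\E\zeta\le1/s$ and $\E(1+\zeta)^2\le(1+1/s)^2\le1+3/s$. Averaging \eqref{eq:u} gives $|G-u|\le6v/s$. Averaging \eqref{eq:v}, with Jensen's inequality on the left, gives $(1+1/s)^{-2}v\le v*K\le(1+1/s)^2v$. Since $|f-u|=v$, we conclude that
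\[
|f-G|\le(1+6/s)\,v\le V\le(1+6/s)(1+1/s)^4\,v\le e^{10/s}v .
\]
Finally, $v^s=h(\delta_f)$ for the decreasing function $h(t)=(1+t/(sr))^{-2s}$. Hence
\[
\E_\D[v^s]=\int_0^\infty-h'(t)\,\pr_\D[\delta_f\le t]\,dt\le\sigma\int_0^\infty h(t)\,dt=\frac{\sigma sr}{2s-1}\le\sigma r.\qedhere
\]
\end{proof}

\subsection{From Band-Limited Functions to Polynomials}\label{sec:poly}

We begin with the stepwise Taylor formula in one variable.

\begin{lemma}\label{lem:taylor}
Let $1\le m\le n$, and let $\tau_1\ge\dots\ge\tau_n>0$ satisfy $\sum_{j=m}^n\tau_j=1$. There are numbers $b_i\in[0,1/i!]$ such that every smooth $h:[0,1]\to\R$ satisfies
\[
\Bigl|h(1)-\sum_{i=0}^{2n-1}b_i\,h^{(i)}(0)\Bigr|\le\sum_{j=m}^ne^j(\tau_1\cdots\tau_j)^2\,\|h^{(2j)}\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $t_j=\tau_{j+1}+\dots+\tau_n$, so that $t_{m-1}=1$ and $t_n=0$. Set $b_{m-1,0}=1$ and $b_{m-1,i}=0$ for $i\ge1$. For $j=m,\dots,n$, define
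\[
c_{j,i}=\sum_{a=0}^ib_{j-1,a}\frac{\tau_j^{i-a}}{(i-a)!},\qquad b_{j,i}=\begin{cases}c_{j,i}&\text{if }i<2j,\\0&\text{otherwise.}\end{cases}
\]
Let $A_j=\sum_ib_{j,i}h^{(i)}(t_j)$ and $b_i=b_{n,i}$. The quantity to be bounded is $|A_{m-1}-A_n|$. By induction and the binomial theorem, $0\le b_{j,i}\le(1-t_j)^i/i!$, so $b_i\in[0,1/i!]$.

Expand each $h^{(a)}(t_{j-1})$ occurring in $A_{j-1}$ about $t_j$, with the remainder expressed through $h^{(2j)}$. The main terms add up to $A_j$, and therefore
\[
|A_{j-1}-A_j|\le c_{j,2j}\,\|h^{(2j)}\|_\infty .
\]
Let $\pi_i=\prod_{a=1}^i\tau_{\lceil a/2\rceil}$. We show by induction on $j$ that $c_{j,i}\le e^j\pi_i$ for $i\le2j$. We have $b_{j-1,a}\le e^{j-1}\pi_a$, by the initial values if $j=m$ and by the inductive hypothesis otherwise. As the $\tau$'s are nonincreasing, $\pi_a\tau_j^{i-a}\le\pi_i$ for $a\le i\le2j$. Thus $c_{j,i}\le e^{j-1}\pi_i\sum_{a\le i}1/(i-a)!\le e^j\pi_i$. Since $\pi_{2j}=(\tau_1\cdots\tau_j)^2$, summing over $j$ proves the lemma.
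\end{proof}

We apply this along rays, with step lengths given by ratios of consecutive moments.

\begin{lemma}\label{lem:poly}
Let $g$ be $T$-band-limited with $T>0$, let $m\ge k$ be an integer, and suppose that $\Car_M(s\ell)\ge90s(11T+2m)$. There are polynomials $p,q$ of degree at most $\ell$ with
\[
|g-p|\le q\quad\text{on }\R^k,\qquad\|q\|_{\D,s}\le2^{1-m}\|g\|_\infty .
\]
For every $d\ge k$ and every $\mW\in\R^{k\times d}$ with orthonormal rows, $\|p\circ\mW\|_\coef$ and $\|q\circ\mW\|_\coef$ are at most $(ed)^\ell\|g\|_\infty$.
\end{lemma}

\begin{proof}
We may assume $\|g\|_\infty=1$. Let $n=\lfloor\ell/2\rfloor$ and $Y(\x)=\max\{1,N^*(\x)\}$.

\emph{A net.} The unit ball of $N$ contains a $\frac12$-net $\mathcal W$, in the norm $N$, of size at most $5^k$. It satisfies $N^*(\x)\le2\max_{\w\in\mathcal W}|\w\cdot\x|$. Put $H_j(\x)=4^j\sum_{\w\in\mathcal W}(\w\cdot\x)^{2j}$. For integers $j\ge k$,
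\begin{equation}\label{eq:net}
(N^*)^{2j}\le H_j\le20^jY^{2j},\qquad\|Y\|_{\D,j}\le1+2\cdot5^{k/j}M_j\le11M_j .
\end{equation}

\emph{The step lengths.} Let $\mu_j=(\E_\D Y^{2sj})^{1/(2s)}$ and $a_j=\mu_{j-1}/\mu_j$. We have $a_j\le1$, and $a_j$ is nonincreasing by the Cauchy--Schwarz inequality. Moreover, $a_1\cdots a_j=1/\mu_j=\|Y\|_{\D,2sj}^{-j}$. Each interval $[2sj,2s(j+1))$ contains at most $3s$ integers, and $s\ell<2s(n+1)$. Hence
\[
\Car_M(s\ell)\le2sk+\sum_{j=k}^n\frac{3s}{M_{\lceil2sj\rceil}}\le2sk+\sum_{j=k}^n\frac{33s}{\|Y\|_{\D,2sj}}\le2sk+33es\sum_{j=1}^na_j,
\]
by \eqref{eq:net} and Fact~\ref{fact:carl}. Since $33e<90$ and $k\le m$, the hypothesis gives $\sum_{j\le n}a_j\ge11T+m$. As $a_j\le1$, it follows that $n\ge m$ and $A:=\sum_{j=m}^na_j\ge11T$. Set $\tau_j=a_j/A$.

\emph{The polynomials.} Apply Lemma~\ref{lem:taylor} to $h_\x(t)=g(t\x)$. The derivative $h_\x^{(i)}(0)$ is a homogeneous polynomial of degree $i$ in $\x$, so $p(\x)=\sum_{i<2n}b_ih_\x^{(i)}(0)$ has degree at most $\ell$. Fact~\ref{fact:bern} gives $\|h_\x^{(2j)}\|_\infty\le(TN^*(\x))^{2j}$. Since $\tau_1\cdots\tau_j=A^{-j}/\mu_j$, we obtain
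\[
|g(\x)-p(\x)|\le q(\x):=\sum_{j=m}^n\Bigl(\frac e{121}\Bigr)^j\frac{H_j(\x)}{\mu_j^2}.
\]
By \eqref{eq:net}, $\|H_j\|_{\D,s}\le20^j\mu_j^2$. As $20e/121<1/2$, we get $\|q\|_{\D,s}\le2^{1-m}$.

\emph{The coefficients.} The columns of $\mW$ have $N^*$-norm at most $1$. By Fact~\ref{fact:bern}, the partial derivatives of $g\circ\mW$ of order $i$ are therefore bounded by $T^i$. Thus $\|p\circ\mW\|_\coef\le\sum_{i\le\ell}(dT)^i/i!\le d^\ell e^T$, and $T\le\ell$ because $\Car_M(s\ell)\le s\ell$. For $\w\in\mathcal W$ we have $\|\mW^\top\w\|_1\le\sqrt d$, so $\|H_j\circ\mW\|_\coef\le(20d)^j$ for $j\ge k$. Since $\mu_j\ge1$, this gives $\|q\circ\mW\|_\coef\le d^\ell$.
\end{proof}

\subsection{Completing the Construction}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We reduce to $\R^k$ as in \cite{KSV26}. The matrix $\mW$ maps each ball about the origin onto the ball of the same radius, so $\delta_f(\x)=\delta_F(\mW\x)$. Hence $F$ and the law of $\mW\x$ satisfy Assumption~\ref{ass} in dimension $k$. It suffices to sandwich $F$ under this law, which we now call $\D$, and then compose with $\mW$.

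Choose
\[
r=\frac{\eta}{e^{11}\sigma},\qquad T=\frac{10\kappa_N}r,\qquad m=k+\lceil\log_2(456s/\eps)\rceil .
\]
Since $s/\eps\le1/\eta$ and $k\le2\kappa_N$, both $T$ and $m$ are $O(\kappa_N\sigma/\eta)$. So the hypothesis of Lemma~\ref{lem:poly} holds if $C$ is large enough. Take $G,V$ from Lemma~\ref{lem:band}, and let $(p_G,q_G)$ and $(p_V,q_V)$ be the polynomials that Lemma~\ref{lem:poly} provides for them. Define
\[
\pup=p_G+(p_V+q_G+q_V),\qquad\pdown=p_G-(p_V+q_G+q_V).
\]
Then $\pdown\le G-V\le F\le G+V\le\pup$, and $\pup-\pdown\le2V+2q_G+4q_V$. Therefore
\[
\|\pup-\pdown\|_{\D,s}\le2(\eta/e)^{1/s}+(2+4\cdot28)\,2^{1-m}\le\eps e^{-1/s}+\frac\eps{2s}\le\eps .
\]
After composing with $\mW$, the coefficient sums are at most $2(1+28)(ed)^\ell$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

In this section $d=k$. We prove one lower bound for a family of radial distributions and then specialize it.

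\begin{definition}[Admissible Distributions]\label{def:adm}
Let $R>0$, and let $Q:[R,\infty)\to[0,\infty]$ be nondecreasing. Let $\D$ have a rotationally invariant density $\varphi$ on $\R^k$, and let $\psi$ be the density of $\|\x\|_2$. We call $\D$ $(R,Q)$-admissible if:
\begin{enumerate}[label=(\roman*)]
\item $\D(B_R)=\frac32\eta$;
\item on $B_R$, the density $\varphi$ is within a factor $e^{3k}$ of $\D(B_R)/\vol(B_R)$;
\item $\eta\,e^{-3k-Q(t)}/R\le\psi(t)\le\frac56$ for all $t>R$.
\end{enumerate}
For $L\ge2R$ with $Q(L)<\infty$ and an integer $\ell\ge0$, we put
\begin{equation}\label{eq:T}
T(\ell,L)=\frac{k+\log(1/\eta)}R+\frac1s\int_R^\infty\frac{Q(\min\{t,L\})}{t^2}\,dt+\frac\ell L .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. If $\D$ is $(R,Q)$-admissible and $T(\ell,L)\le c\Lambda$ for some $L$, then some concept on $\R^k$ with $\sigma$-smooth boundary under $\D$ has $(\eps,s)$-sandwiching degree greater than $\ell$.
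\end{theorem}

\subsection{Reducing the Degree on a Ball}

The next lemma says that, on $B_R$, a polynomial of bounded norm behaves like a function of bandwidth $O(T(\ell,L))$.

\begin{lemma}\label{lem:local}
Let $\D$ be $(R,Q)$-admissible and $T=T(\ell,L)$. Let $P$ be a polynomial of degree at most $\ell$ with $\|P\|_{\D,s}\le1$, and let $P_n$ be its homogeneous part of degree $n$. Then
\[
\max_{B_R}|P_n|\le2^{-n}e^{65RT}\qquad\text{for all }n\ge0 .
\]
\end{lemma}

\begin{proof}
Let $\vth$ be uniform on the unit sphere, and put $I(z)=\E|P(z\vth)|$ for $z\in\mathbb C$. Note that $I$ is even. Let $y=4R$.

\emph{Step 1: from $P_n$ to $I$.} The homogeneous polynomials of degree $n$, restricted to the sphere, form an $O(k)$-invariant space of dimension $D\le2^{n+k}$. The sum of the squares of an orthonormal basis of this space is invariant, and so equals $D$ everywhere. Hence, with norms taken on the sphere, $\|P_n\|_\infty^2\le D\|P_n\|_2^2\le D\|P_n\|_\infty\|P_n\|_1$. Cauchy's formula for $z\mapsto P(z\vth)$, averaged over $\vth$, gives $\|P_n\|_1\le y^{-n}\max_{|z|=y}I(z)$. Thus
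\begin{equation}\label{eq:step1}
\max_{B_R}|P_n|\le2^{k-n}\max_{|z|=y}I(z).
\end{equation}

\emph{Step 2: from the circle to the real line.} Fix $z$ with $|z|=y$, and let $X$ be a Cauchy variable with center $\operatorname{Re}z$ and scale $y$. For $\zeta\in\mathbb C$, the Poisson formula for the half-plane gives
\[
\E\log|X-\zeta|=\tfrac12\log\bigl((\operatorname{Re}z-\operatorname{Re}\zeta)^2+(y+|\operatorname{Im}\zeta|)^2\bigr)\ge\log|z-\zeta| .
\]
By factoring, $|h(z)|\le\exp(\E\log|h(X)|)$ for every univariate polynomial $h$. Together with Jensen's inequality, this gives for each fixed $\vth$
\[
|P(z\vth)|\le\exp\bigl(\E\log^+I(X)\bigr)\cdot\E_X\Bigl[\frac{|P(X\vth)|}{\max\{1,I(X)\}}\Bigr].
\]
The last factor has average at most $1$ over $\vth$. Since $t^2+y^2\le3((t-\operatorname{Re}z)^2+y^2)$, the density of $X$ at $t$ is at most $y/(t^2+y^2)\le4R/\max\{R,|t|\}^2$. Therefore
\begin{equation}\label{eq:step2}
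\log I(z)\le8\int_0^\infty\log^+I(t)\,\frac{R\,dt}{\max\{R,t\}^2}.
\end{equation}

\emph{Step 3: the real line.} By Jensen's inequality, $\int_0^\infty I^s\psi\,dt\le\|P\|_{\D,s}^s\le1$. Let $E=3k+\log(1/\eta)$. Admissibility gives $R\psi(t)\ge e^{-E}(t/R)^{k-1}$ for $t\le R$, and $R\psi(t)\ge e^{-E-Q(t)}$ for $t>R$. Since $s\log^+I\le R\psi I^s+\log^+(1/(R\psi))$, we obtain
\begin{equation}\label{eq:near}
\log^+I(t)\le E+R\psi(t)I(t)^s+\begin{cases}k\log(R/t)&\text{if }0<t\le R,\\Q(t)/s&\text{if }R<t\le L.\end{cases}
\end{equation}

For $t>L$ we use the degree. Every univariate $h$ of degree at most $\ell$ satisfies
\[
|h(t)|\le(32t/L)^\ell\cdot\frac2L\int_{L/2}^L|h| .
\]
To see this, expand $h$ in Legendre polynomials of $u=4t/L-3$. The $i$-th coefficient is at most $2i+1$ times the average of $|h|$ on $[L/2,L]$. The $i$-th Legendre polynomial is at most $(2u)^i$ for $u\ge1$, and $\sum_{i\le\ell}(2i+1)\le4^\ell$. Averaging over $\vth$, the same inequality holds for $I$. As $L\ge2R$, the average of $I^s$ on $[L/2,L]$ is at most $e^{E+Q(L)}$. Hence
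\begin{equation}\label{eq:far}
\log^+I(t)\le E+Q(L)/s+\ell\log(32t/L)\qquad\text{for }t>L.
\end{equation}

The weight $R/\max\{R,t\}^2$ has integral $2$ and is at most $1/R$. By \eqref{eq:near} and \eqref{eq:far}, the integral in \eqref{eq:step2} is at most
\[
2E+1+k+\frac Rs\int_R^\infty\frac{Q(\min\{t,L\})}{t^2}\,dt+\frac{5R\ell}L\le8RT .
\]
So $I(z)\le e^{64RT}$. The lemma follows from \eqref{eq:step1} and $k\le RT$.
\end{proof}

\subsection{The Hard Concept}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T=T(\ell,L)$, and let $n$ be the least integer with $2^{-n}e^{65RT}\le1/(8s)$. Since $RT\ge k+s\log2$, we have $n+k\le C_1RT$ for a universal constant $C_1$.

Consider the vector of all nonconstant monomials of degree at most $n$. Its mean under $\D$ conditioned on $B_R$ lies in the convex hull of its values on the compact set $B_R$. By Carath\'eodory's theorem, there are a set $S\subseteq B_R$ with $|S|\le\binom{n+k}k$ and probability weights $(\lambda_\x)_{\x\in S}$ such that
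\begin{equation}\label{eq:quad}
\E_\D[p\mid B_R]=\sum_{\x\in S}\lambda_\x\,p(\x)\qquad\text{whenever }\deg p\le n .
\end{equation}
Let $f=1$ on $S$ and $f=-1$ elsewhere, so that $\partial f=S$.

\emph{The boundary is smooth.} The set $\{\delta_f\le\rho\}$ is a union of $|S|\le(eC_1RT/k)^k$ balls of radius $\rho$. By (i) and (ii), its part inside $B_R$ has mass at most
\[
\frac32\eta\,\min\Bigl\{1,\Bigl(\frac{e^4C_1T\rho}k\Bigr)^k\Bigr\}\le\frac32\eta\cdot\frac{e^4C_1T\rho}k\le\frac32e^4C_1c\,\sigma\rho .
\]
Its part outside $B_R$ lies in $B_{R+\rho}$, and has mass at most $\frac56\rho$ by (iii). With $c=1/(18e^4C_1)$, the total is at most $\frac{11}{12}\sigma\rho$.

\emph{There is no sandwich.} Suppose that $\pdown,\pup$ form an $(\eps,s)$-sandwich of degree at most $\ell$, and let $P=(\pup-\pdown)/2$. Then $P\ge0$ and $\E_\D[P^s]\le\eta$. By continuity, $\pup\ge1$ and $\pdown\le-1$ on $\partial f$, so $P\ge1$ on $S$. By Lemma~\ref{lem:local}, $P$ differs from $P_0+\dots+P_n$ by at most $1/(8s)$ on $B_R$. Applying \eqref{eq:quad} to this truncation gives $\E_\D[P\mid B_R]\ge1-1/(4s)$. By the inequalities of Jensen and Bernoulli,
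\[
\E_\D[P^s]\ge\frac32\eta\Bigl(1-\frac1{4s}\Bigr)^s\ge\frac98\eta ,
\]
which is a contradiction.
\end{proof}

\begin{remark}
For $k\ge2$, the positive region need not be a null set. Replace each point of $S$ by a ball of small radius $a$ having that point on its boundary. Then $S\subseteq\partial f$, which is all that the last paragraph of the proof uses. For $\rho\ge22a$, the mass of $\{\delta_f\le\rho\}$ is at most $\frac{11}{12}\sigma(\rho+2a)\le\sigma\rho$. For $\rho<22a$ it is $O_{\D,S}(a^{k-1}\rho)$, because $\varphi$ is bounded. This is at most $\sigma\rho$ when $a$ is small.
\end{remark}

\subsection{Arbitrary Tails}

\begin{proof}[Proof of Theorem~\ref{thm:tails}(b)]
Let $R=\max\{3,4/c\}$ and $C\ge4R$. Then $m_j=M_j/(4R)$ is a profile with $\Car_m(s\ell)\le s\Lambda$. For $u\ge1$, let
\[
\omega(u)=u^{-2}\prod_{j\ge1}\min\{1,2m_j/u\},\qquad Z=\int_1^\infty\omega(u)\,du .
\]
Since $\omega(u)=u^{-2}$ on $[1,2]$, we have $\frac12\le Z\le1$. Let $\D$ be the rotationally invariant distribution that spreads mass $\frac32\eta$ uniformly on $B_R$ and has radial density
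\[
\psi(t)=\Bigl(1-\frac32\eta\Bigr)\frac{\omega(t/R)}{RZ}\qquad\text{for }t>R .
\]
Then $\omega(t/R)/(4R)\le\psi(t)\le2/R$, so $\D$ is $(R,Q)$-admissible with $Q(t)=-\log\omega(t/R)$. From $u^j\omega(u)\le(2m_j)^ju^{-2}$ we get $\E_\D\|\x\|_2^j\le2(2Rm_j)^j\le M_j^j$. Thus $\D$ has profile $M$.

Let $J=\lfloor s\ell\rfloor$ and $L=2Rm_{J+1}$. For $t\le L$, the factors of $\omega(t/R)$ with $j>J$ equal $1$. Hence, for all $t\ge R$,
\[
Q(\min\{t,L\})\le2\log\frac tR+\sum_{j\le J}\log^+\frac t{2Rm_j}.
\]
As $\int_b^\infty\log(t/b)\,t^{-2}dt=1/b$, the integral in \eqref{eq:T} is at most $(4+s\Lambda)/(2R)$. Moreover,
\[
\frac\ell L\le\frac{J+1}{2sRm_{J+1}}\le\frac{\Car_m(s\ell)+1}{2sR}\le\frac{s\Lambda+1}{2sR},\qquad k+\log\frac1\eta\le\frac k\eta\le\Lambda .
\]
Altogether $T(\ell,L)\le(2\Lambda+\frac52)/R\le4\Lambda/R\le c\Lambda$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\subsection{Two Log-Concave Distributions}

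The distribution just constructed depends on $\eps$ and $s$. The next two do not.

\begin{proposition}\label{prop:two}
There is a universal constant $\Lambda_0$ such that the following holds when $k\ge2$ and $\Lambda\ge\Lambda_0$. Some concept on $\R^k$ with $\sigma$-smooth boundary has $(\eps,s)$-sandwiching degree at least
\begin{enumerate}[label=(\alph*)]
\item $c^2s\Lambda^2/16$, under the standard Gaussian;
\item $\exp\bigl(cs\Lambda/(8\sqrt{k+1})\bigr)$, under the density proportional to $\exp(-\sqrt{k+1}\,\|\x\|_2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write the density as $\varphi(\x)=\varphi(0)e^{-Q(\|\x\|_2)}$, where $Q(t)=t^2/2$ in case (a) and $Q(t)=\sqrt{k+1}\,t$ in case (b). In both cases $\E\|\x\|_2^2=k$, so the distribution is isotropic.

\emph{Admissibility.} Choose $R$ so that (i) holds. Markov's inequality gives $\D(B_{2\sqrt k})\ge\frac34$, so $R\le2\sqrt k$. Since $Q(2\sqrt k)\le3k$, condition (ii) holds. For $t>R$ we have $\psi(t)\ge\psi(R)e^{-Q(t)}\ge\eta e^{-3k-Q(t)}/R$. The maximum of $\psi$ is at $\sqrt{k-1}$ in case (a) and at $(k-1)/\sqrt{k+1}$ in case (b). By Stirling's bound $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$, the two maxima satisfy
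\[
\frac{((k-1)/e)^{(k-1)/2}}{2^{k/2-1}\Gamma(k/2)}\le\sqrt{\frac{e(1-1/k)^{k-1}}{\pi}},\qquad\sqrt{k+1}\,\frac{((k-1)/e)^{k-1}}{(k-1)!}\le\sqrt{\frac{k+1}{2\pi(k-1)}} .
\]
For $k\ge2$, both are at most $\sqrt{3/(2\pi)}<\frac56$. This proves (iii).

\emph{The first term of \eqref{eq:T}.} We have $\eta\le\varphi(0)\vol(B_R)$ and $e^{-3k}\varphi(0)\vol(B_{2\sqrt k})\le1$. Hence $R\ge2e^{-3}\sqrt k\,\eta^{1/k}\ge\sqrt{k\eta}/11$. For $\Lambda_0$ large enough,
\begin{equation}\label{eq:first}
\frac{k+\log(1/\eta)}R\le11\sqrt\Lambda\,(1+\log\Lambda)\le\frac{c\Lambda}2 .
\end{equation}

\emph{Case (a).} Take $L=cs\Lambda/4$ and $\ell=\lfloor c^2s\Lambda^2/16\rfloor$. For large $\Lambda_0$ we have $L\ge4\sqrt\Lambda\ge2R$. The second term of \eqref{eq:T} is at most $L/s=c\Lambda/4$, and the third is at most $c\Lambda/4$.

\emph{Case (b).} Let $\Delta=cs\Lambda/(8\sqrt{k+1})$. Since $k+1\le\Lambda$, we have $\Delta\ge1$ for large $\Lambda_0$. Take $L=Re^\Delta$ and $\ell=\lfloor e^\Delta\rfloor$. The second term of \eqref{eq:T} equals $\sqrt{k+1}\,(\Delta+1)/s\le c\Lambda/4$. The third is at most $1/R$, which is at most $c\Lambda/4$ by \eqref{eq:first}.

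In both cases $T(\ell,L)\le c\Lambda$, so Theorem~\ref{thm:lower} gives degree at least $\ell+1$.
\end{proof}

\section{Degree Bounds for Standard Distributions and Concept Classes}

\subsection{Strictly Subexponential Distributions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\vartheta=\gamma/(1+\gamma)$, so that $1/\vartheta=1+1/\gamma$. For $A\ge1$, the profile $M_j=Aj^{1-\vartheta}$ satisfies
\[
\Car_M(t)\le\frac{t^\vartheta}{A\vartheta}\quad(t\ge0),\qquad\Car_M(t)\ge\frac{t^\vartheta}{2A}\quad(t\ge1).
\]

\emph{Upper bound.} Let $U$ be a standard exponential variable. For unit $\w$, the tail assumption and Jensen's inequality give
\[
\E_\D|\w\cdot\x|^j\le\alpha\,\E(U/\beta)^{j(1-\vartheta)}\le\alpha\,(j!/\beta^j)^{1-\vartheta}.
\]
So $\D$ has the profile above with $A=\max\{1,\alpha\}\max\{1,1/\beta\}$. Theorem~\ref{thm:tails}(a) applies with $\ell=\lceil(2ACs\Lambda)^{1/\vartheta}/s\rceil$.

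\emph{Lower bound.} Take $A=C$ and $\ell=\lfloor(\vartheta s\Lambda)^{1/\vartheta}/s\rfloor$. Theorem~\ref{thm:tails}(b) gives an instance of degree at least $\ell+1\ge\vartheta^{1/\vartheta}s^{1/\gamma}\Lambda^{1+1/\gamma}$. Markov's inequality for the moment of order $j=\lfloor(r/(eC))^{1+\gamma}\rfloor$ gives $\pr[|\w\cdot\x|\ge r]\le e^{-j}$. So the distribution is $\gamma$-strictly subexponential with $\alpha=e$ and $\beta=(eC)^{-1-\gamma}$.

\emph{The Gaussian.} For $\Lambda\ge\Lambda_0$, use Proposition~\ref{prop:two}(a). Otherwise $s\Lambda^2=O(1)$, because $2^s\le\Lambda$. It then suffices to note that a halfspace has $1$-smooth boundary and needs degree at least $1$.
\end{proof}

The last row of Table~\ref{tab} follows in the same way from the profile $M_j=Aj$, for which $\log t\le A\,\Car_M(t)\le1+\log t$ when $t\ge1$.

\subsection{Log-Concave Distributions}

Here we gain by adapting the norm $N$ to the distribution. We use two known facts about centroid bodies: the Berwald--Borell inequality and E.~Milman's mean-width bound.

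\begin{fact}[{\cite[Equation (1.1), Theorem 1.2 and Equation (2.8)]{Mil15}}]\label{fact:milman}
There is a universal constant $C_0\ge1$ such that every isotropic log-concave $\D$ on $\R^k$ satisfies:
\begin{enumerate}
\item $\|\w\cdot\x\|_{\D,q}\le C_0\,(q/p)\,\|\w\cdot\x\|_{\D,p}$ for all $\w$ and all $1\le p\le q$;
\item the average of $\|\w\cdot\x\|_{\D,2k}$ over unit vectors $\w$ is at most $C_0\sqrt k\log^2(2k)$.
\end{enumerate}
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
The law of $\mW\x$ is isotropic and log-concave on $\R^k$. Let $N(\w)=\|\w\cdot\mW\x\|_{\D,2k}$, which is at least $\|\w\|_2$ by isotropy. By Fact~\ref{fact:milman}, Assumption~\ref{ass} holds with $M_j=C_0\max\{1,j/(2k)\}$, and $\kappa_N\le C_0k^{3/2}\log^2(2k)$. For $t\ge2k$ we have $\Car_M(t)\ge(2k/C_0)\log(t/(2k))$. Theorem~\ref{thm:upper} therefore applies with
\[
\ell=\Bigl\lceil2k\exp\bigl(CC_0^2\,s\sqrt k\log^2(2k)\,\sigma/\eta\bigr)\Bigr\rceil .
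\]
The lower bound is Proposition~\ref{prop:two}(b).
\end{proof}

\subsection{Concept Classes}

The following smoothness bounds are proved in \cite[Section 4]{KSV26}. A Boolean function of $t$ concepts with $\sigma$-smooth boundary has $t\sigma$-smooth boundary. A halfspace has $O(1)$-smooth boundary if all one-dimensional marginals have density $O(1)$. An intersection of $k\ge2$ halfspaces has $O(\sqrt{\log k})$-smooth boundary under the Gaussian. Substituting these into Theorem~\ref{thm:main} gives the next corollary.

\begin{corollary}
Under a $\gamma$-strictly subexponential distribution, the $(\eps,1)$-sandwiching degree is:
\begin{enumerate}
\item $O(t^2k\sigma/\eps)^{1+1/\gamma}$ for functions of $t$ concepts, each with intrinsic dimension $k$ and $\sigma$-smooth boundary;
\item $O(k^2/\eps)^{1+1/\gamma}$ for functions of $k$ halfspaces, if all one-dimensional marginals have density $O(1)$;
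\item $O(k^2\log k/\eps^2)$ for intersections of $k\ge2$ halfspaces, under the Gaussian.
\end{enumerate}
\end{corollary}

Our lower bounds concern the class of all concepts with given $k$ and $\sigma$. We do not claim optimality for these subclasses.

\section{Applications}

\paragraph{Learning Theory}
The learning results of \cite[Section 5]{KSV26} use their main theorem only through the degree and the coefficient bound of the sandwich. Theorem~\ref{thm:upper} supplies both. So, under the hypotheses stated there, the degree in the exponent of the running time becomes $O(k\sigma/\eps)^{1+1/\gamma}$ for testable, tolerant testable and TDS learning, and for learning with a constant fraction of clean data. The same degree suffices for PQ learning, which uses a $(\sqrt\eps,2)$-sandwich. For Gaussian marginals and constant confidence, for example, the time for testable learning drops from $d^{\widetilde O(k^3\sigma^2/\eps^4)}$ to $d^{\widetilde O(k^2\sigma^2/\eps^2)}$.

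\paragraph{Pseudorandomness}
Matching moments fools concepts with smooth boundary under every profile that satisfies Carleman's condition.

\begin{corollary}
Let $(f,\D)$ be an instance on $\R^d$ with profile $M$, and suppose that $\Car_M(\ell)\ge2Ck\sigma/\eps$. If the expectations under $\D$ and $\D'$ of every monomial of degree at most $\ell$ differ by at most $\Delta$, then $|\E_{\D'}f-\E_\D f|\le\eps+58(ed)^\ell\Delta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $s=1$ and the Euclidean norm. Then
\[
\E_{\D'}f\le\E_{\D'}\pup\le\E_\D\pup+\Delta\|\pup\|_\coef\le\E_\D f+\eps+58(ed)^\ell\Delta .
\]
The same argument with $\pdown$ gives the other direction.
\end{proof}

\end{document}
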